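# Linear Programs Whose Duality Cannot Be Repaired

Claude

*Autonomous unpublished manuscript*

Bratton⁽¹⁾ asked whether the duality theorem of linear programming survives when vectors are replaced by functions, with $L^2$ as the model ordered space. It has long been known that it does not.⁽²⁾ The classical examples, however, each concern one way of writing the constraints. The same feasible set can be described by other inequalities and with auxiliary variables, and in finite-dimensional conic programming a rewriting always restores the multipliers.⁽³⁾

We show that in $L^p$, $1<p<\infty$, there are programs with finitely many variables and a compact feasible set for which no rewriting in $L^p$ does so. The set of real positive semidefinite $n\times n$ matrices of trace 1 is described by a linear program in $L^p$ having a saddlepoint for every objective if and only if
$$n<2+2\max(p,p').$$
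In $L^2$ this means $n\le5$. We find the corresponding threshold for every infinite-dimensional Banach lattice, leaving only the case of equality undecided. We also show that such a lattice serves for all finite-dimensional compact convex sets exactly when it is not superreflexive.

## §1 - Programs for a convex set

Throughout, $X$ is an infinite-dimensional real Banach lattice, $X'$ is its dual, and $r'$ is the exponent conjugate to $r$. Let $C\subset R^d$ be nonvoid, compact and convex, and put $h(c)=\max_{x\in C}\langle x,c\rangle$.

**Def. 1** - A *program for $C$ in $X$* consists of a vector space $Z$ and affine maps $A:Z\to X$, $\pi:Z\to R^d$, such that $\pi$ carries $K=\{z:Az\ge0\}$ onto a dense subset of $C$.

Given an objective $c\in R^d$, one maximizes $\langle\pi z,c\rangle$ in $K$. A *saddlepoint* for $c$ is a pair consisting of $z_0\in K$ and a *price* $y\ge0$ in $X'$, such that
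$$\langle\pi z,c\rangle+\langle Az,y\rangle=\langle\pi z_0,c\rangle\qquad\text{for all }z\in Z.\tag{1}$$
The program is *exact* when every objective has a saddlepoint.

In (1), $z_0$ is necessarily a maximizer and the right side is $h(c)$. No topology is assumed on $Z$. Thus arbitrary auxiliary variables are allowed, and so are arbitrary equality constraints, which one absorbs into $Z$.

This covers the usual form, "maximize $\langle x,a\rangle$ subject to $x\ge0$ in $E$ and $Tx\le b$ in $F$," where $E,F$ are Banach lattices and $a=\pi'c$. One takes $X=E\times F$ and $Ax=(x,\,b-Tx)$. If this program and its dual have solutions $x_0,y_0$ with the same value, then $(T'y_0-a,\,y_0)$ is a price in the sense of (1).

One number attached to $X$ will matter. The lattice has an *upper $r$-estimate* when $\|\sum x_i\|\le M(\sum\|x_i\|^r)^{1/r}$ for some $M$ and all finite disjoint families. It has a *lower $r$-estimate* when the reverse inequality holds with some $M>0$. Put
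$$q(X)=\inf\{q\in(1,\infty):X\text{ has a lower }q\text{-estimate and an upper }q'\text{-estimate}\},$$
the infimum of the void set being $\infty$. One has $2\le q(X)\le\infty$ and $q(L^p)=\max(p,p')$. Moreover $q(X)<\infty$ exactly when $X$ is superreflexive. (See appendix.)

Let $\mathbb F$ be the real numbers, the complex numbers or the quaternions, of real dimension $j=1,2,4$. For $n\ge2$, denote by $D_n(\mathbb F)$ the set of positive semidefinite Hermitian $n\times n$ matrices over $\mathbb F$ of trace 1. The scalar product is $\operatorname{Re}\operatorname{tr}(xc)$. We write
$$\kappa=j(n-2).$$

## §2 - Elementary facts

Every $C$ has a program in $X$. Take disjoint positive unit vectors $e_i$ and a dense sequence of unit objectives $c_i$. Let $Z=R^d$, let $\pi$ be the identity, and put
$$Ax=\sum 2^{-i}\big(h(c_i)-\langle x,c_i\rangle\big)e_i.$$
Each $c_i$ then has a saddlepoint. The difficulty is to provide for all objectives at once.

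Say that a kernel $\Phi(x,y)\ge0$ *factors through $X$* when
$$\Phi(x,y)=\langle\alpha(x),\beta(y)\rangle,\qquad \alpha(x)\ge0\text{ in }X,\quad\beta(y)\ge0\text{ in }X'.$$
Neither boundedness nor measurability is required of $\alpha,\beta$. The following is the factorization principle of Yannakakis.⁽⁴⁾

**Prop. 1** - (a) *If $(z,y)$ and $(z',y')$ are saddlepoints for $c$ and $c'$, then* $\langle Az,y'\rangle=h(c')-\langle\pi z,c'\rangle$.

(b) *If the kernel $h(c)-\langle x,c\rangle$, with $x$ extreme in $C$ and $c\in R^d$, factors through $X$, then $C$ has an exact program in $X$.*

Part (a) is (1). For (b), let $Z$ be the closed affine hull of the points $(x,\alpha(x))$ in $R^d\times X$, with any origin. Let $\pi$ and $A$ be the two projections. The identity $\langle\pi z,c\rangle+\langle Az,\beta(c)\rangle=h(c)$ holds throughout $Z$, so $\pi(K)\subset C$. Since $\pi(K)$ is convex and contains the extreme points, it equals $C$. The same identity then gives (1). Q.E.D.

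**Corollary** - *$D_n(\mathbb F)$ has an exact program in $X$ if and only if the kernel $|v^*u|^2$, for $u,v\in\mathbb F^n$, factors through $X$.*

Let $u,v$ be unit vectors. The objective $uu^*$ has the unique maximizer $uu^*$, and the objective $-vv^*$ has maximum 0. So (a) gives a factorization on unit vectors, and it extends by homogeneity. Conversely, the extreme points are the matrices $uu^*$, and $h(c)I-c$ is a finite sum of matrices $vv^*$. Adding the corresponding prices, one can apply (b). Q.E.D.

Note: Curvature and high dimension do not by themselves prevent exactness. For a standard Gaussian vector $g$ and unit vectors $x,c$, one has
$$E\big[\langle g,x\rangle^+\,1_{\{\langle g,c\rangle<0\}}\big]=(1-\langle x,c\rangle)/\sqrt{8\pi}.$$
Every Euclidean ball therefore has an exact program in each $L^p[0,1]$.⁽⁵⁾

## §3 - The threshold theorem

**Theorem 1** - *Let $X$ be an infinite-dimensional Banach lattice.*

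(a) *If $\kappa<2q(X)$, then $D_n(\mathbb F)$ has an exact program in $X$.*

(b) *If $\kappa>2q(X)$, it has none.*

(c) *If $X$ is an $L^p$ space, $1<p<\infty$, and $\kappa=2q(X)$, it has none.*

Part (a) is proved in §4. Parts (b) and (c) are proved in §§5 and 6.

Remarks - 1. In $L^2$, exact programs exist precisely for real matrices of order at most 5, complex matrices of order at most 3, and quaternionic matrices of order 2. The first excluded sets have dimensions 20, 15 and 14.

2\. Each $D_n(\mathbb F)$ is already the feasible set of a program in $L^2$ of the unit sphere. The constraints are $\operatorname{tr}x=1$ and $v^*xv\ge0$ for almost every $v$. For real matrices of order 6, every reformulation of this program in $L^2$ violates the duality theorem for some objective. In particular, the closedness hypothesis (H) under which Bratton proves that theorem fails for every program in $L^2$ whose feasible set projects onto $D_6(R)$.

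3\. The closest results known to me bound the size of polyhedral approximations to spectrahedra, or exclude representations of semidefinite cones by finite products of smaller cones.⁽⁶⁾ They depend on the number of constraints being finite. Here that number is unrestricted, and representations always exist. What fails is the existence of saddlepoints.

## §4 - Construction of prices

In this § we write $q=q(X)$. A *block* is a finite family of disjoint positive vectors which is 2-equivalent to the basis of some $\ell_r^N$.

**Lemma 1** - *For at least one of the exponents $r=q$, $r=q'$, the lattice $X$ contains mutually disjoint blocks of any prescribed lengths $N_0,N_1,\dots$.*

Either the infimum of the exponents of the lower estimates is $q$, or the supremum of the exponents of the upper estimates is $q'$. Fix an alternative which holds, and call the number in question the index, $r$.

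Let $Y$ be a closed sublattice of index $r$. It is infinite-dimensional, since a finite-dimensional lattice has all the estimates. It suffices to find in $Y$ a block of length $N$ and a closed sublattice of index $r$ disjoint from it, for one can then repeat the step.

By (A1) of the appendix, $Y$ contains blocks of all lengths with equivalence constant $3/2$. Choose $e\ge0$ in $Y$ whose ideal $Y_e$ contains one of each length. In the norm of $Y$, this ideal has index $r$. By Kakutani's theorem it is, as a vector lattice, a space $C(L)$ with $e=1$.

Take one of these blocks $(x_i)$, of length $2N$, and replace $x_i$ by $(x_i-\delta e)^+$ for a small $\delta>0$. The closed supports are now disjoint. Let $Y_1$ (resp. $Y_2$) be the closure in $Y$ of the functions vanishing on the supports of the first (resp. last) $N$ vectors.

Choose a continuous $\chi$, $0\le\chi\le1$, equal to 0 on the first supports and to 1 on the last. The splitting $f=\chi f+(1-\chi)f$ shows that an upper or lower estimate valid in both $Y_1$ and $Y_2$ is valid in $Y_e$. One of the two therefore has index $r$, and it is disjoint from a block of length $N$. Q.E.D.

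**Def. 2** - Let $\Phi\ge0$ be a bounded kernel whose rows $\Phi(x,\cdot)$ span a space of dimension at most $m$. It has *order $\gamma$ in the first variable* when, for some $\Lambda>1$ and $\epsilon_i=\Lambda^{-i}$, there are finite partitions $\mathcal P_0,\mathcal P_1,\dots$ of the set of $x$, each refining the preceding one, such that:

(i) for $x,x'$ in one cell of $\mathcal P_i$ and every $y$,
$$|\Phi(x,y)-\Phi(x',y)|\le\frac{\Phi(x,y)+\epsilon_i}{4m};$$

(ii) uniformly in $y$, only $O(\epsilon_i^{-\gamma})$ cells of $\mathcal P_i$ contain a point $x$ with $\Phi(x,y)\le2\epsilon_{i-1}$.

The order in the second variable is defined likewise.

**Lemma 2** - *A kernel which has an order $\gamma<q$ in each variable factors through $X$.*

By symmetry we may suppose that Lemma 1 holds with $r=q'$, and work in the first variable. We make a decomposition of Whitney's type.

Choose a point $x_Q$ in each cell $Q$. Say that $Q\in\mathcal P_i$ *stops* $y$ when $\Phi(x_Q,y)>\epsilon_i$, while the corresponding inequality fails for every ancestor of $Q$. By (i), if $\Phi(x,y)>0$ then exactly one cell containing $x$ stops $y$, and if $\Phi(x,y)=0$ then none does. Hence
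$$\Phi=\sum_i\Phi_i,\qquad \Phi_i(x,y)=\sum_{Q\in\mathcal P_i}1_Q(x)\,1_{\{Q\text{ stops }y\}}\,\Phi(x,y).$$
If $Q$ stops $y$ and $i\ge1$, then (i), applied to the parent of $Q$, gives $\Phi(x_Q,y)\le2\epsilon_{i-1}$.

Fix $Q$. Among the differences $\Phi(x,\cdot)-\Phi(x_Q,\cdot)$, $x\in Q$, choose a basis of their span whose determinant is at least half the supremum in modulus. By Cramer's rule, every difference has coordinates of modulus at most 2. At a $y$ stopped by $Q$, each basis function has modulus at most $\Phi(x_Q,y)/2m$, by (i). For $x\in Q$ and such $y$ one therefore has
$$\Phi(x,y)=\frac{\Phi(x_Q,y)}m\sum_{l=1}^m\big(1+t_l(x)s_l(y)\big),\qquad |t_l|,|s_l|\le1.$$
Since
$$2(1+ts)=(1+t)(1+s)+(1-t)(1-s),$$
this is a sum of $2m$ products of nonnegative functions.

Thus $\Phi_i(x,y)=\langle\alpha_i(x),\beta_i(y)\rangle$ with nonnegative vectors of length $N_i=2m|\mathcal P_i|$. The vector $\alpha_i(x)$ has at most $2m$ nonzero entries, each at most 2. By (ii), $\beta_i(y)$ has $O(\epsilon_i^{-\gamma})$ nonzero entries, each $O(\epsilon_i)$. After rescaling by reciprocal constants, both $\|\alpha_i(x)\|_{q'}$ and $\|\beta_i(y)\|_q$ are
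$$O\big(\epsilon_i^{(1-\gamma/q)/2}\big),$$
which is summable in $i$.

Place $\alpha_i(x)$ in the $i$-th block of Lemma 1, and let $\alpha(x)$ be the sum. The $\beta_i(y)$ add up to a bounded positive functional on the closed sublattice spanned by the blocks. Extend it to a positive functional $\beta(y)$ on $X$. Then $\Phi=\langle\alpha,\beta\rangle$. Q.E.D.

*Proof of Theorem 1(a).* By homogeneity it suffices to factor $\Phi=|v^*u|^2$ on vectors having one coordinate equal to 1 and the others of modulus at most 1. These form $n$ bounded charts of real dimension $j(n-1)$. Assign each vector to one chart. The kernel is bounded and has finite rank.

Take $\Lambda=4$, and cut each chart into dyadic cubes of side $\delta2^{-i}$. Since $\sqrt\Phi$ is Lipschitz, (i) holds when $\delta$ is small.

Now fix $v$ and a chart, and suppose that $|v^*u|=O(2^{-i})$ for some $u$ in the chart, with $i$ large. Since $|v|\ge1$, the coefficient of some free coordinate $u_l$ is bounded away from zero. Once the cubes of the other $n-2$ free coordinates are chosen, $u_l$ is confined to a ball of radius $O(2^{-i})$. The number of cells in (ii) is therefore $O(2^{i\kappa})$.

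The kernel thus has order $\kappa/2<q$ in each variable. Lemma 2 and the corollary of Prop. 1 finish the proof. Q.E.D.

## §5 - A lemma on the Radon transform

Let $\sigma,\tau\in\mathbb F$ and $\xi,\eta\in\mathbb F^{n-2}$, and write $\eta\xi=\sum\eta_l\xi_l$. For a function $a(\sigma,\xi)$ supported in a fixed bounded set, put
$$Ra(\tau,\eta)=\int a(\tau-\eta\xi,\ \xi)\,d\xi.$$
We keep $\eta$ in a bounded set. All derivatives, and the Laplacian $\Delta$, refer to the $j$ real coordinates of $\tau$. The estimates which follow are of a standard kind.⁽⁷⁾

**Lemma 3** - *Let $X$ be separable. Suppose either that $\kappa>2q(X)$, or that $X=L^q$ with $q=\kappa/2\ge2$. If $a$ is bounded and measurable with values in $X$, then the derivatives of $Ra$ of order at most 2 are locally integrable $X$-valued functions of $(\tau,\eta)$.*

By Minkowski's inequality, $R$ is bounded on $L^r$, $1\le r\le\infty$, for functions with values in any Banach space.

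For scalar $a$, the Fourier transform of $Ra$ in $\tau$ is
$$\widehat{Ra}(\lambda,\eta)=\hat a(\lambda,\bar\eta_1\lambda,\dots,\bar\eta_{n-2}\lambda).$$
The substitution $\eta\mapsto(\bar\eta_l\lambda)_l$ has Jacobian $|\lambda|^\kappa$. By Plancherel's theorem,
$$\iint|\lambda|^\kappa\,|\widehat{Ra}(\lambda,\eta)|^2\,d\lambda\,d\eta\le M\|a\|_2^2.\tag{2}$$
The same holds for functions with values in a Hilbert space.

In the first case choose $q$ with $q(X)<q<\kappa/2$. Let $I=\sum_{k\ge0}P_k$ be a smooth dyadic frequency decomposition in $\tau$, and let $\partial$ be a derivative of order at most 2. The operator $\partial P_k$ is convolution with a kernel of $L^1$ norm $O(4^k)$. Hence $\partial P_kR$ has norm $O(4^k)$ on $L^2(X_0)$ for every Banach space $X_0$. By (2) it has norm $O(4^k2^{-k\kappa/2})$ on $L^2(H)$ for a Hilbert space $H$. By (A4), its norm on $L^2(X)$ is $O(4^k2^{-k\kappa/q})$. This is summable.

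In the second case it is enough, by Fubini's theorem, to bound the derivatives of $Ra$ in $L^q$ by $M\|a\|_q$ for scalar $a$. For $q=2$ this follows from (2). For $q>2$ consider the analytic family
$$T_z=e^{z^2}(1-\Delta)^{\kappa z/4}R,\qquad 0\le\operatorname{Re}z\le1.$$
On $\operatorname{Re}z=1$ it is uniformly bounded on $L^2$, by (2). On $\operatorname{Re}z=0$ it maps $L^\infty$ into BMO in $\tau$, uniformly in $z$ and $\eta$. This is because the imaginary powers of $1-\Delta$ are Calderón–Zygmund operators with polynomially growing constants.

Apply Stein's interpolation theorem to the linearizations of the sharp maximal function in $\tau$, and then the Fefferman–Stein inequality for each $\eta$. It results that $T_{2/q}$ is bounded on $L^q$. As $\kappa=2q$, this operator is a nonzero multiple of $(1-\Delta)R$. The Calderón–Zygmund inequality then bounds all derivatives of order at most 2. Q.E.D.

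## §6 - The obstruction

Parts (b) and (c) of Theorem 1 result from the corollary of Prop. 1 and the following local statement.

**Prop. 2** - *Assume the hypotheses of Theorem 1(b) or 1(c). Let $u_0,v_0$ be orthogonal unit vectors. Then $|v^*u|^2$ does not factor through $X$ on any product of neighborhoods of $u_0$ and $v_0$ in the unit sphere.*

The idea is that complementary slackness makes an average of the slacks vanish wherever the price is positive. Lemma 3 then forces the second derivatives of this average to vanish there too. But the kernel has a nonzero second derivative at its zeros.

Suppose that a factorization exists. The space $X$ is reflexive and the kernel is symmetric. In case (c) we may therefore exchange $X$ and $X'$ if necessary, and assume $p\ge2$.

By a unitary change of coordinates and homogeneity, we may use the vectors given by $u=(1,\sigma,\xi)^t$ and $v^*=(-\tau,1,\eta)$. Thus
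$$\langle\alpha(\sigma,\xi),\beta(\tau,\eta)\rangle=|\sigma+\eta\xi-\tau|^2\tag{3}$$
on a product $U_0\times V_0$ of open neighborhoods of 0.

*First step: one can assume that $X$ is separable and that $\alpha,\beta$ are bounded and measurable.*

For $M=1,2,\dots$, let $U_M$ be the set of points of $U_0$ at which some positive vector of norm at most $M$ can replace $\alpha$ in (3), simultaneously for all points of $V_0$. By weak compactness, $U_M$ is closed in $U_0$. These sets cover $U_0$.

For each $M$, choose such vectors at a countable dense set of points of $U_M$. All of them lie in one separable infinite-dimensional closed sublattice. By weak compactness again, this sublattice contains a suitable vector for every point of every $U_M$. Replace $X$ by it, and restrict the functionals $\beta$. The hypotheses persist, since $q(X)$ does not increase and a closed sublattice of an $L^p$ space is an $L^p$ space.

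By Baire's theorem there are open balls $U$, as near to 0 as we please, each contained in some $U_M$. Fix one near 0. The suitable vectors over $U$ form a closed subset of the product of $U$ with a weakly compact, metrizable ball of $X$. They therefore admit a Borel selection, which is strongly measurable because $X$ is separable. Take this selection for $\alpha$.

The points of $V_0$ for which the right side of (3) vanishes somewhere in $U$ form an open set. It is nonvoid, for it contains $(\sigma,0)$ whenever $(\sigma,\xi)\in U$. In this open set, repeat the Baire and selection argument for $\beta$, relative to the new $\alpha$.

We obtain bounded measurable $\alpha,\beta\ge0$ satisfying (3) on a product $U\times V$ of open sets which contains a zero of the kernel.

*Second step: a Laplacian computed in two ways.*

Choose smooth $\varphi,\psi\ge0$, compactly supported in $U$ and $V$, whose product is positive at that zero. Put $g=R(\varphi\alpha)$ and $b=\psi\beta$. For $t\in\mathbb F$ let
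$$G(t)=\iint\langle g(\tau+t,\eta),\,b(\tau,\eta)\rangle\,d\tau\,d\eta.$$
In the integral defining $g(\tau+t,\eta)$ one has $\sigma+\eta\xi-\tau=t$. So (3) gives
$$G(t)=|t|^2J(t),\qquad J(t)=\iint\psi(\tau,\eta)\,R\varphi(\tau+t,\eta)\,d\tau\,d\eta.$$
The function $J$ is smooth and $J(0)>0$. Consequently
$$G(0)=0,\qquad \Delta_tG(0)=2jJ(0)>0.\tag{4}$$

On the other hand, $\Delta g$ is locally integrable by Lemma 3, and $b$ is bounded with compact support. Thus
$$\Delta_tG(t)=\iint\langle\Delta g(\tau+t,\eta),\,b(\tau,\eta)\rangle\,d\tau\,d\eta\tag{5}$$
as distributions. Both sides are continuous, so (5) holds at $t=0$.

By (A3), represent $X$ and $X'$ as spaces of integrable functions of a variable $\omega$. Then $g$ and $b$ become nonnegative measurable functions of $(\tau,\eta,\omega)$. The equation $G(0)=0$ says that $g=0$ almost everywhere on the set where $b>0$.

By Lemma 3 and Fubini's theorem, for almost every $(\eta,\omega)$ the function $g(\cdot,\eta,\omega)$ belongs to the Sobolev space $W^{2,1}_{\rm loc}$. The gradient of a Sobolev function vanishes almost everywhere on its zero set.⁽⁸⁾ Applying this to $g$ and then to its first derivatives, one finds that $\Delta g=0$ almost everywhere on the set where $g=0$.

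Hence $b\,\Delta g=0$ almost everywhere, and (5) gives $\Delta_tG(0)=0$. This contradicts (4). Q.E.D.

Theorem 1 is thus proved.

## §7 - Other convex sets

**Theorem 2** - *Every compact convex set of finite dimension $d<1+2q(X)$ has an exact program in $X$.*

A point is trivial, so we may suppose that $C$ is a body in $R^d$ with 0 in its interior. By Prop. 1(b) and homogeneity, it suffices to factor $\Phi(x,y)=1-\langle x,y\rangle$ on $C\times C^\circ$, where $C^\circ$ is the polar body. We show that $\Phi$ has every order $\gamma>(d-1)/2$ in the first variable. The same argument applies to the second, and Lemma 2 then finishes the proof.

Let $d_i(x,x')$ be the Hilbert distance in $C$ between $x/(1+\epsilon_i)$ and $x'/(1+\epsilon_i)$. Explicitly,
$$2d_i(x,x')=\log\max_y\frac{\Phi(x,y)+\epsilon_i}{\Phi(x',y)+\epsilon_i}+\log\max_y\frac{\Phi(x',y)+\epsilon_i}{\Phi(x,y)+\epsilon_i}.$$
Both maxima are at least 1, as one sees at $y=0$. It follows that $d_{i-1}\le d_i$. It also follows that, for a small $\rho$ depending only on $d$, the relation $d_i(x,x')\le2\rho$ implies the inequality in Def. 2(i).

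Choose a maximal $\rho$-separated subset of $C$ for $d_i$. The set $C/(1+\epsilon_i)$ lies in a Hilbert ball about 0 of radius $\frac12\log(1/\epsilon_i)+O(1)$. By (A5), the separated set has at most $\epsilon_i^{-(d-1)/2-o(1)}$ points. Assign to each $x$ one of these points, $z_i(x)$, within distance $\rho$. Let $\mathcal P_i$ be the partition determined by $(z_0(x),\dots,z_i(x))$. These partitions are nested and satisfy (i).

The points with a given $z_i$ form a set of $d_{i-1}$-diameter at most $2\rho$. By (A5), they allow at most $\Gamma$ values of $z_{i-1}$, where $\Gamma$ depends only on $d$. Hence
$$|\mathcal P_i|\le\Gamma^i\epsilon_i^{-(d-1)/2-o(1)}.$$
This is $O(\epsilon_i^{-\gamma})$ when $\Lambda$ is large, which gives (ii). Q.E.D.

From Theorems 1 and 2 and from (A2) one deduces

**Corollary** - *Let $X$ be an infinite-dimensional Banach lattice. Every finite-dimensional compact convex set has an exact program in $X$ if and only if $X$ is not superreflexive.*

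In particular $L^1$, $L^\infty$ and $C[0,1]$ serve for all these sets, and no uniformly convex lattice does.

The failure is not confined to matrices or to a few special objectives. Give the convex bodies in $R^d$ the Hausdorff metric; they form a Baire space.

**Theorem 3** - *Assume the hypotheses of Theorem 1(b) or 1(c), and let $d\ge\dim D_n(\mathbb F)$. Outside a meager set, every convex body $C\subset R^d$ has the following property: for each program for $C$ in $X$, the unit objectives admitting a saddlepoint form a meager subset of the sphere. For $X=L^2$ this holds whenever $d\ge14$.*

Let $O$ be a nonvoid open subset of the sphere and $M$ an integer. Denote by $\mathcal F(O,M)$ the set of bodies having a program in which the objectives with a saddlepoint satisfying $\|Az_0\|,\|y\|\le M$ are dense in $O$. It suffices to show that $\mathcal F(O,M)$ is nowhere dense, since $O$ may be taken from a countable base. Given any body $C$, we shall find a nearby body outside the closure of $\mathcal F(O,M)$.

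Let $B\subset R^d$ be the product of $D_n(\mathbb F)$ with a cube of the complementary dimension. Fix orthogonal unit vectors $u_0,v_0$. Consider on $B$ the objectives $uu^*$ and $-vv^*$, for unit vectors $u,v$ near $u_0,v_0$. They form a bounded family, and their values on the vector $w=(u_0u_0^*-I/n,\ 0)$ are bounded below by a positive number.

Fix $c_0\in O$. Apply to $B$ an invertible linear map sending $w$ to $c_0$, followed by a strong compression in the direction $c_0$. The directions of the transformed objectives are then uniformly as close to $c_0$ as we wish.

Let $x_0$ maximize $c_0$ in $C$. Shrink the resulting copy of $B$ and place it very near $x_0+\delta c_0$, with $\delta>0$ small. Let $C_*$ be the convex hull of $C$ and this copy. Then $C_*$ is near $C$. If the compression is strong enough in terms of $\delta$, the normalized objectives lie in $O$ and attain their maxima over $C_*$ only in the copy of $B$.

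Suppose that $C_*$ is the limit of bodies $C_i\in\mathcal F(O,M)$, with programs $(A_i,\pi_i)$. For each $c\in O$ choose $c_i\to c$ having saddlepoints $(z_i,y_i)$ bounded by $M$ in these programs. The sequences $(A_iz_i)$ and $(y_i)$ define a positive vector $\alpha(c)$ of a fixed ultrapower of $X$ and a positive functional $\beta(c)$ on it. The limit $x(c)$ of $\pi_iz_i$ along the ultrafilter maximizes $c$ in $C_*$. By Prop. 1(a),
$$\langle\alpha(c),\beta(c')\rangle=h_{C_*}(c')-\langle x(c),c'\rangle\qquad(c,c'\in O).$$

Take for $c$ and $c'$ the objectives coming from $uu^*$ and $-vv^*$. The right side is then $|v^*u|^2$, multiplied by a positive factor depending only on $v$. The ultrapower has the same upper and lower estimates as $X$, and it is an $L^p$ space if $X$ is one. This contradicts Prop. 2. Q.E.D.

Question: What is the least dimension of a convex body having no exact program in $L^2$? Theorems 1 and 2 place it between 5 and 14. I have not determined it, nor have I decided the case $\kappa=2q(X)$ for general lattices.

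## § Appendix - Standard results used above

A bounded positive functional on a closed sublattice of a Banach lattice extends to a bounded positive functional on the whole lattice. Closed sublattices and ultrapowers of $L^p$ spaces, $p<\infty$, are $L^p$ spaces.⁽⁹⁾ We have also used the following.

(A1) *Krivine's theorem.*⁽¹⁰⁾ Let $X$ be an infinite-dimensional Banach lattice. Let $r_1$ be the supremum of the exponents of its upper estimates, and $r_2$ the infimum of the exponents of its lower estimates. Then $1\le r_1\le r_2\le\infty$. For $r=r_1$ and for $r=r_2$, and for all $N$ and $\delta>0$, there are $N$ disjoint positive vectors in $X$ which are $(1+\delta)$-equivalent to the basis of $\ell_r^N$. In this notation $q(X)=\max(r_1',r_2)$.

(A2) One has $q(X)<\infty$ if and only if $X$ is superreflexive, that is, has an equivalent uniformly convex norm. If $q(X)<q<\infty$, then $X$ is $q'$-convex and $q$-concave, with both constants equal to 1 after an equivalent lattice renorming.⁽⁹⁾

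(A3) A separable reflexive Banach lattice can be represented as an ideal of measurable functions on a probability space, with continuous inclusions $L^\infty\subset X\subset L^1$. Its dual is an ideal of the same kind, and the pairing is integration.⁽⁹⁾

(A4) *Pisier's theorem.*⁽¹¹⁾ Let such a function lattice be $q'$-convex and $q$-concave, with $2<q<\infty$. Up to an equivalent norm, its complexification is a complex interpolation space $[X_0,H]_{2/q}$, where $H$ is a Hilbert space. Moreover $[L^2(X_0),L^2(H)]_\theta=L^2([X_0,H]_\theta)$.

(A5) Give the interior of a convex body in $R^d$ its Hilbert metric (half the logarithm of the cross ratio) and the associated Busemann volume. The volume of a ball of fixed radius lies between positive constants depending only on that radius and on $d$. For a fixed center, the ball of radius $t$ has volume at most $e^{(d-1+o(1))t}$ as $t\to\infty$.⁽¹²⁾

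## Footnotes

(1) D. Bratton, *The duality theorem in linear programming*, Cowles Commission Discussion Paper, Mathematics No. 427 (1955). His hypothesis (H) derives from work of L. Hurwicz.

(2) R. J. Duffin, *Infinite programs*, Ann. of Math. Studies 38 (1956); K. S. Kretschmer, Canad. J. Math. 13 (1961). For Gale's example see C. Zălinescu, arXiv:2205.12631. For recent criteria concerning a given formulation see P. D. Khanh, V. V. H. Khoa and T. H. Mo, arXiv:2601.10390.

(3) This is facial reduction, valid for feasible programs of finite value: J. M. Borwein and H. Wolkowicz, J. Math. Anal. Appl. 83 (1981). For related exact duals see M. Ramana, Math. Programming 77 (1997), and H. Hu, arXiv:2609.06757.

(4) M. Yannakakis, J. Comput. System Sci. 43 (1991), for polytopes. J. Gouveia, P. Parrilo and R. Thomas, Math. Oper. Res. 38 (2013), treat finite-dimensional cones. Prop. 1 is their argument.

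(5) This is the Gaussian form of the identity behind the spin model of S. Kochen and E. Specker, J. Math. Mech. 17 (1967).

(6) G. Braun, S. Fiorini, S. Pokutta and D. Steurer, Math. Oper. Res. 40 (2015); H. Fawzi, Math. Programming 175 (2019); G. Averkov, SIAM J. Appl. Algebra Geom. 3 (2019).

(7) For scalar estimates see R. Strichartz, Duke Math. J. 48 (1981), and D. Oberlin and E. M. Stein, Indiana Univ. Math. J. 31 (1982). The interpolation with BMO is that of C. Fefferman and E. M. Stein, Acta Math. 129 (1972). Vector-valued estimates for such averages are used in work on V. Lafforgue's strong property (T); see T. de Laat and M. de la Salle, Proc. London Math. Soc. 111 (2015).

(8) Stampacchia's lemma; see D. Gilbarg and N. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Lemma 7.7.

(9) For the lattice theory see J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, especially 1.b.2, 1.b.14, 1.d.8, 1.f.1, 1.f.7 and 1.f.12.

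(10) J.-L. Krivine, Ann. of Math. 104 (1976). For this form see A. R. Schep, *Krivine's theorem and the indices of a Banach lattice*, Acta Appl. Math. 27 (1992).

(11) G. Pisier, *Some applications of the complex interpolation method to Banach lattices*, J. Analyse Math. 35 (1979). For the last identity see J. Bergh and J. Löfström, *Interpolation Spaces*, Theorem 5.1.2.

(12) For balls of fixed radius see B. Colbois and C. Vernicos, Bull. Soc. Math. France 134 (2006). The growth bound is due to N. Tholozan, Duke Math. J. 166 (2017).
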